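# A Characterization of Polynomial-Time Learning with Arbitrary Corrections: No Efficient Teacher Helps for Nondeterministic Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many types of correction have been proposed in the hope that richer feedback makes grammars efficiently learnable. We study all of them at once. A teacher is any polynomial-time procedure that knows a grammar and gives answers that depend only on its language. We consider classes closed under union with DNF formulas, such as nondeterministic automata, regular expressions, context-free grammars and DNF formulas themselves. We prove that such a class is learnable in polynomial time with some teacher if and only if it is learnable with no teacher. This holds both for learning from random examples and for exact learning from equivalence queries. For deterministic teachers we assume that one-way functions exist, and for randomized teachers that injective one-way functions exist.

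**Keywords:** correction query, query learning, PAC learning, context-free grammar, one-way function.

## 1 Introduction

Since E.M. Gold [1] turned language acquisition into a mathematical problem, researchers have asked what a learner must be told in order to find a grammar in reasonable time. For deterministic finite automata (DFAs) the answer is well understood. D. Angluin [2] learned them in polynomial time from membership queries (MQs) and equivalence queries (EQs), or from MQs and random examples. M. Kearns and L. Valiant [3] showed that examples alone do not suffice unless RSA can be inverted.

Nondeterministic devices behave differently. Angluin and M. Kharitonov [4] proved, under cryptographic assumptions, that nondeterministic automata (NFAs) and context-free grammars (CFGs) remain hard with MQs. They also proved that, if one-way functions exist, MQs do not help to learn DNF formulas from examples. I. Attias et al. [5] recently drew the consequences for regular expressions.

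One may object that 'yes' and 'no' are poor feedback compared with what a child receives. This led L. Becerra-Bonache, A.H. Dediu and C. Tîrnăucă [6] to the correction query (CQ), which returns the least completion of a given prefix. Tîrnăucă and S. Kobayashi [7] characterized the classes learnable with CQs when the answers are computable, the case for which they reserve the word *teacher*. They ended by asking how the model depends on the type of correction, what is gained by adding EQs or examples, and what survives in polynomial time.

Later work took up one type of feedback at a time. Prefix corrections give efficient algorithms for pattern languages and $k$-reversible languages [8]. Edit corrections do the same for balls of strings [9], and random completions for hidden Markov models [10]. Several types are compared in [11]. These results leave open whether some better type of correction would make NFAs or CFGs learnable.

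In this paper we show that none does. We let the teacher answer *any* kind of question, subject to two conditions: the answer depends only on the language, and it can be produced from a grammar in polynomial time. For every class closed under union with DNF formulas, such a teacher can be removed from the learning algorithm. This extends the theorem of [4] from MQs to all efficiently answerable queries. We also prove it for exact learning from EQs, where we know of no earlier proof even for MQs.

The result is not obtained by reducing teachers to MQs. One CQ identifies a one-word language, which takes exponentially many MQs. We do start, as in [4], by attaching digital signatures to the examples. The new difficulty is that the teacher holds the whole grammar, and a single answer may depend on exponentially many signed strings without exhibiting any of them. We show that a teacher who notices unseen strings can be made to break the signatures. For this we adapt a binary search of E. Boyle, K.-M. Chung and R. Pass [12], which applies to programs that differ on few inputs. We also use an information bound of the kind employed by A. Drucker [13]. A related negative result, for statistically secure obfuscation of general circuits, is due to Z. Brakerski, C. Brzuska and N. Fleischhacker [14].

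Section 2 fixes the models, and Section 3 proves the characterization. Section 4 applies it to concrete corrections and examines its hypotheses. Section 5 lists open questions.

## 2 Preliminaries

Let $\Sigma=\{0,1\}$. The distance between two distributions is their total variation distance. We identify a DNF formula over $m$ variables with the subset of $\Sigma^m$ that it accepts, and we read strings as binary numbers when we compare them. The following have DNF formulas of polynomial size: any comparison of a group of bits with a constant, the complement of an explicit list of strings, and the conjunction of two DNF formulas.

A *class* $\mathcal R$ is a set of strings $G$, called grammars, each denoting a language $L(G)\subseteq\Sigma^*$. Membership is decidable in polynomial time. If $z\in\Sigma^{nB}$ is cut into $n$ blocks of length $B$, we write $x(z)\in\Sigma^n$ for the string of first symbols of the blocks.

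**Definition 1.** *The class $\mathcal R$ is* rich *if it contains a grammar for $\emptyset$ and the following holds. From $G$, $1^n$, $1^B$ and a DNF formula $D$ over $m=nB$ variables, one can compute in polynomial time a grammar for*
$$\{z\in\Sigma^m \mid x(z)\in L(G)\ \text{ or }\ z\in D\}\ \cup\ O_m ,$$
*where $O_m\subseteq\Sigma^*\setminus\Sigma^m$ depends only on $m$.*

DNF formulas are rich, with $O_m=\emptyset$. Finite unions of DFAs, NFAs, regular expressions, linear grammars and CFGs are rich, with $O_m=\Sigma^*\setminus\Sigma^m$. For these, replace each letter $a$ by $a\Sigma^{B-1}$, and take the union with $O_m$ and with the terms of $D$.

### 2.1 Query Learning

**Definition 2.** *A* teacher *$\tau$ assigns to every language $L$ of the class and every query $q\in\Sigma^*$ a distribution $\tau(L,q)$ of answers in $\Sigma^*$. It is* deterministic *if each $\tau(L,q)$ is concentrated on one answer. It is* efficient *if some randomized polynomial-time algorithm, on input $(G,q,1^k)$, samples the first $k$ symbols of an answer from $\tau(L(G),q)$ to within distance $1/k$.*

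Efficiency is the polynomial-time counterpart of property $(A)$ in [7]. Truncation is allowed because the least completion in a CFG may be exponentially long. Different queries are answered independently. A whole dialogue counts as one query: the query is a circuit for the learner's strategy, and the answer is the transcript.

A learner receives a length $n$ and a bound $s\ge |G|$, and must learn $L(G)\cap\Sigma^n$. Its hypotheses are Boolean circuits. We consider two models.

*PAC learning.* The learner receives labelled examples from an arbitrary distribution on $\Sigma^n$. With probability $1-\delta$ it outputs a hypothesis of error at most $\varepsilon$, in time polynomial in $n,s,1/\varepsilon,1/\delta$.

*EQ learning.* The learner proposes hypotheses and receives an arbitrary counterexample to each wrong one. With probability $1-\delta$ it proposes a correct hypothesis, in time polynomial in $n,s,1/\delta$.

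A learner *with $\tau$* may also put queries to $\tau$ about $L(G)$. EQ learnability implies PAC learnability [2]. Fixing the length loses nothing. A learner for counterexamples of all lengths learns each single length, and a learner without a teacher can be run separately for each length that occurs.

### 2.2 One-Way Functions

A polynomial-time function $\varphi$ is *one-way* if circuits of polynomial size find a preimage of $\varphi(r)$, for uniform $r\in\Sigma^\ell$, only with negligible probability. By padding, $|\varphi(r)|$ depends only on $|r|$ and is at least $|r|$. We allow $\varphi$ to have an efficiently sampled public parameter, such as an RSA modulus, and count that parameter among the keys below.

A *hash family* provides, for each $\ell$, an efficiently sampled key describing a polynomial-time function $h:\Sigma^\ell\to\Sigma^{\ell-1}$. A *collision with $u$* is a string $u'\ne u$ such that $h(u')=h(u)$. We need two properties, for every $u\in\Sigma^\ell$ fixed before the key is drawn.

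(H1) Circuits of polynomial size, given the key, find a collision with $u$ only with negligible probability.

(H2) The expected number of collisions with $u$ is less than 2.

**Theorem 1 (Naor and Yung [15], Rompel [16]).** *If one-way functions exist, some hash family satisfies (H1). If injective one-way functions exist, some hash family satisfies (H1) and (H2).*

Since (H2) is not usually stated, we verify the second part. Let $\varphi$ be injective and put $h(u)=W\varphi(u)$, where $W$ is a uniform matrix over $\mathbb F_2$ with $\ell-1$ rows. Each $u'\neq u$ is a collision with probability $2^{-(\ell-1)}$, which gives (H2).

Now take a collision finder for $u$. To invert $y$, draw $W$ conditioned on $W\varphi(u)=Wy$ and run the finder. This succeeds with probability at least
$$\sum_{u'\ne u}2^{-\ell}\cdot 2^{\ell-1}\Pr_W[\text{the finder outputs }u'\text{ and }u'\text{ is a collision}],$$
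which is half the success probability of the finder. This gives (H1).

## 3 Characterization of Learning with an Efficient Teacher

**Theorem 2.** *Let $\mathcal R$ be a rich class and $\tau$ an efficient teacher for it. Assume that injective one-way functions exist, or that $\tau$ is deterministic and one-way functions exist. Then:*

1. *$\mathcal R$ is PAC learnable with $\tau$ if and only if it is PAC learnable without a teacher.*
2. *$\mathcal R$ is EQ learnable with $\tau$ if and only if it is EQ learnable without a teacher.*

In both parts the 'if' direction is trivial. We first embed the target in another language of the class. Proposition 1 shows that the answers about this language can be simulated from the examples seen so far. Propositions 2 and 3 then give the two parts of the theorem. Its assumptions hold throughout the section.

### 3.1 Signed Strings

We use Lamport's one-time signatures in a Merkle tree [17], built from the hash family of Theorem 1. Let $L=L(G)$ be the target, let $\lambda\ge\max(n,|G|)$, and let $N=2^d$ with $d\le\lambda$. The elements of $\Sigma^d$ are called *indices*.

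For every index $i$, position $j\le n$ and bit $b$, draw a uniform *secret* $r_{i,j,b}\in\Sigma^\lambda$. Let $v_i$ be the concatenation of the $2n$ values $\varphi(r_{i,j,b})$. Let $H_0$ map $|v_i|$ bits to $\lambda$ bits, and let $H_1,\dots,H_d$ map $2\lambda$ bits to $\lambda$ bits. Each of these maps is a composition of independently keyed hash functions that remove one bit each.

Label leaf $i$ of a complete binary tree by $H_0(v_i)$. Label a node of height $e\geq 1$ by $H_e$ applied to the labels of its two children. The *public key* consists of all hash keys and the root label.

Number the one-bit steps $h_1,\dots,h_C$ in the order in which they occur between a leaf and the root. Let $u_{i,c}$ be the input of $h_c$ on the path from leaf $i$. It depends only on the secrets and on the keys drawn before that of $h_c$.

A *record* is a string with the following fields:

- a string $x\in\Sigma^n$, an index $i$, and strings $r_1,\dots,r_n\in\Sigma^\lambda$;
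- a string $v$ of length $|v_i|$, then $d$ sibling labels, and a copy of the public key;
- for each $j$, the gate values of a fixed circuit that checks whether $\varphi(r_j)$ is entry $(j,x_j)$ of $v$;
- the gate values of a fixed circuit that hashes $v$ up the path of $i$, using the sibling labels, and compares the result with the root label.

We arrange the fields in $n$ blocks of equal length, padded with zeros. Block $j$ begins with $x_j$ and contains $r_j$ and the $j$-th check. All other fields go into block 1. Thus the field $x$ of a record $z$ is $x(z)$. We write $i(z)$ for its index and $m$ for its length, and we regard every string in $\Sigma^m$ as a record.

A record is *valid* if its public key, padding and gate values are correct and all checks succeed. Each of these conditions involves at most three bits, so the invalid records form a DNF formula.

For a DNF formula $D$, put
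$$[D]=\{z\in\Sigma^m\mid z\text{ is invalid, or }x(z)\in L,\text{ or }z\in D\}\cup O_m .$$
By richness, a grammar for $[D]$ can be computed in polynomial time from $G$, $D$ and the public key. The *signed target* is $[\emptyset]$. Both $m$ and the size of its grammar are bounded by a polynomial in $\lambda$ **that does not depend on $N$**. We may therefore choose $N$ after the running time of the learner is known.

Let $e_i(x)$ be the valid record built from $v_i$, the true sibling labels and $r_j=r_{i,j,x_j}$. Then $e_i(x)\in[\emptyset]$ if and only if $x\in L$. For fixed $i$, block $j$ of $e_i(x)$ depends only on $x_j$.

### 3.2 Simulating the Teacher

An *observer* is a randomized interactive circuit that outputs one bit. It may perform each of the following operations at most $T$ times, in any order.

- It *presents* a string $x\in\Sigma^n$. A uniform index $i$ is drawn, the observer receives $e_i(x)$, and $(i,x)$ is added to a list $E$.
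- It asks a query and receives the first $T$ symbols of an answer.

For a set $A$ of indices, define
$$D_A=\{z\in\Sigma^m\mid (i(z),x(z))\notin E\ \text{ and }\ i(z)\notin A\}.$$
In the *real game*, $\tau$ answers queries about $[\emptyset]$. In the *simulated game*, it answers them about $[D_\emptyset]$, formed with the current list $E$.

The records outside $[D_\emptyset]$ are exactly the valid records whose pair $(i,x)$ is in $E$ and has $x\notin L$. Hence a grammar for $[D_\emptyset]$ can be computed from the public key, the list $E$ and the labels of the presented strings. **The simulated game does not need $G$.**

**Proposition 1.** *Let $T\ge\lambda$ be a polynomial in $\lambda$, and let $N$ be the least power of two with $N\ge T^6$. Fix a polynomial bound on the size of observers. The difference between the acceptance probabilities in the two games tends to 0 as $\lambda\to\infty$, uniformly over the observer and over $n,|G|\le\lambda$.*

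We prepare the proof with three lemmas. Draw the $T$ indices in advance and condition on their being distinct. This changes each game by at most $T^2/N$. Assume that exactly $T$ queries are asked.

Fix $p\le T$. Answer the first $p-1$ queries as in the simulated game, and stop when the $p$-th query $q$ is asked. From now on $E$ is the list at this moment, and $J$ is the sequence of drawn indices that have not yet been used.

The *view* consists of $G$, the public key, all $v_i$, the state of the observer, the records issued so far, the sequence $J$, and all secrets of the indices in $J$. The remaining secrets are *hidden*. Thus $r_{i,j,b}$ is hidden unless $i\in J$, or some $(i,x)\in E$ has $x_j=b$.

Given the view, let $\Phi(D)$ be the probability of acceptance when $q$ is answered about $[D]$ and all later queries about $[\emptyset]$. Two facts about $\Phi$ matter.

- For a fixed view, $\Phi(D)$ depends only on the language $[D]$.
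- From the view and $D$, one can estimate $\Phi(D)$ within any $\gamma$, with exponentially small failure probability, in time polynomial in $\lambda$, $|D|$ and $1/\gamma$.

For the second fact, rerun the rest of the game many times, using the teacher's algorithm with $k\ge 2T/\gamma$. The secrets of $J$ suffice for all later presentations.

Call a string a *core* if it is a collision with some $u_{i,c}$ under $h_c$, or a preimage of $\varphi(r)$ for some hidden secret $r$.

**Lemma 1.** *Circuits of polynomial size, given the view, find a core only with negligible probability.*

*Proof.* Suppose that some circuit does better. There are polynomially many pairs $(i,c)$ and triples $(i,j,b)$, so it has non-negligible success for one of them. The view can be generated in polynomial time with $G$ as advice. In doing so, run the teacher's algorithm accurately enough to preserve half of the success probability.

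For a pair $(i,c)$, fix the secrets and the earlier keys by averaging. This fixes $u_{i,c}$. Given the key of $h_c$, generate the rest of the view and run the circuit. This contradicts (H1).

For a triple $(i,j,b)$, put an inversion challenge in place of $\varphi(r_{i,j,b})$. Generate the view, giving up if that secret is needed. Whenever the secret is hidden it is not needed, so the circuit inverts $\varphi$ with non-negligible probability. □

A *forgery* is a valid record $z$ such that $i(z)\notin J$ and $(i(z),x(z))\notin E$. There are exponentially many forgeries. The next lemma shows that the teacher cannot react to them, even collectively.

**Lemma 2.** *Let $D,D'$ be DNF formulas computed from the view in randomized polynomial time. If $[D]$ and $[D']$ differ only in forgeries, then the expectation of $|\Phi(D)-\Phi(D')|$ is negligible.*

*Proof.* We define polynomially many sets $F_1,\dots,F_R$ of records, each with a *marked field*.

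(a) For each $(i,c)$, take the records of index $i$ whose input field for step $c$ differs from $u_{i,c}$, while their output field for that step equals $h_c(u_{i,c})$. Mark the input field.

(b) For each hidden $r_{i,j,b}$, take the records of index $i$ with $v=v_i$ and $x_j=b$. Mark $r_j$.

Each set is a DNF formula computable from the view. In a valid member of any of them, the marked field holds a core.

Every forgery $z$ belongs to one of these sets. Indeed, let $i=i(z)$. If $v\ne v_i$, consider the last step $c$ whose input in $z$ differs from $u_{i,c}$. Its output is either the root label or a part, determined by $i$, of the next input. In both cases that output is $h_c(u_{i,c})$, so (a) applies. If $v=v_i$, then either $i$ does not occur in $E$, or it occurs once, with a string different from $x(z)$. In both cases some $r_{i,j,x_j}$ is hidden, so (b) applies.

Suppose that the lemma fails. Then there is an inverse polynomial $\beta$ such that, for infinitely many $\lambda$,
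$$\Pr\big[\,|\Phi(D)-\Phi(D')|\ge\beta\,\big]\ge\beta .$$
We show how to find a core with non-negligible probability, contrary to Lemma 1.

*Case 1: $\tau$ is deterministic.* When $\Phi(D)\ne\Phi(D')$, the truncated answers to $q$ about $[D]$ and $[D']$ differ. For $0\le\theta\le 2^m$, put
$$D^\theta=(D\wedge z\ge\theta)\vee(D'\wedge z<\theta).$$
The truncated answer about any $[D^\theta]$ can be computed with exponentially small error, by a majority vote over runs of the teacher's algorithm. The answers at $\theta=0$ and $\theta=2^m$ differ. Binary search therefore finds a $\theta$ such that the answers about $[D^\theta]$ and $[D^{\theta+1}]$ differ.

These two languages are then distinct, which is possible only if the string $\theta$ lies in exactly one of $[D]$ and $[D']$. So this string is a forgery, and it contains a core.

*Case 2: $\varphi$ is injective and (H2) holds.* Put $\kappa=\lceil 4NC/\beta\rceil$. By Markov's inequality, except with probability $\beta/2$, every $u_{i,c}$ has at most $\kappa$ collisions. Then in every $F_l$ the marked field takes at most $\kappa$ values on valid records. With probability at least $\beta/2$, this holds together with $|\Phi(D)-\Phi(D')|\ge\beta$. Assume both.

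Add $F_1,\dots,F_R$ one at a time to $D$, and likewise to $D'$. The two chains end in the same language, because the sets cover all forgeries. So some step of one chain, from $D^*$ to $D^*\vee F$, changes $\Phi$ by at least $\alpha=\beta/(2R)$. We try all $2R$ steps.

Let the marked field of $F$ have $\ell$ bits. For $0\le\theta\le2^\ell$, put
$$g(\theta)=\Phi\big(D^*\vee(F\wedge\text{marked field}<\theta)\big).$$
Then $|g(2^\ell)-g(0)|\ge\alpha$. Call $\theta$ a *jump* if $g(\theta+1)\ne g(\theta)$. Invalid records already belong to $[D^*]$, so every jump is the marked field of a valid member of $F$. Hence there are at most $\kappa$ jumps, and each is a core.

**Algorithm 1.** Finding a jump

```
1: K := { [0, 2^ℓ) }
2: repeat ℓ times
3:    replace every interval in K by its two halves
4:    for each [a,b) in K do
5:       estimate g(b) − g(a) within α/(4κ)
6:       if |estimate| < α/(2κ) then remove [a,b) from K
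7:    if |K| > κ then halt without output
8: output the left endpoint of an interval in K
```

Suppose that all estimates are accurate. An interval without jumps is removed, so at most $\kappa$ intervals survive each round. Any output is a jump.

Call $[a,b)$ *heavy* if it contains $j\ge1$ jumps and $|g(b)-g(a)|\ge\alpha j/\kappa$. The initial interval is heavy. By the triangle inequality, a heavy interval has a heavy half. Heavy intervals are never removed. The algorithm therefore outputs a core, and it runs in polynomial time. □

Lemma 2 says nothing about the indices in $J$, whose secrets may be revealed later. An answer might carry information that becomes readable only then. We exclude this by using the fact that answers are short.

**Lemma 3.** *Let $A$ be a uniformly random subset of the indices that do not occur in $E$. For large $\lambda$,*
$$\big|\mathbb E\,\Phi(D_{A\cup J})-\mathbb E\,\Phi(D_{A\setminus J})\big|\le T\sqrt{2T/N}.$$

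*Proof.* Fix the keys, the secrets and the history up to $q$. The sequence $J$ is still uniform among sequences of distinct unused indices. The rest of the game depends on $A$ only through the truncated answer $a$. So it suffices to bound the distance between the two distributions of $(J,a)$.

Pass from $A\cup J$ to $A\setminus J$ by removing the elements of $J$ one at a time. Consider one removal, and condition on the other elements of $J$. The removed element is uniform on a set $V$ of at least $N-T$ indices.

Let $a$ be the answer when those other elements have their prescribed status and each $i\in V$ is included according to an independent fair bit $\xi_i$. Let $\Delta_i$ be the distance between the distributions of $a$ given $\xi_i=1$ and given $\xi_i=0$. The distance caused by this removal is the average of the $\Delta_i$.

Pinsker's inequality gives $I(\xi_i;a)\ge\Delta_i^2/2$, where $I$ is mutual information in nats. The bits are independent and $a$ takes fewer than $2^{T+1}$ values, so
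$$\sum_{i\in V}I(\xi_i;a)\le (T+1)\ln 2 .$$
The average of the $\Delta_i$ is thus at most $\sqrt{2(T+1)\ln2/(N-T)}\le\sqrt{2T/N}$. There are at most $T$ removals. □

*Proof (of Proposition 1).* Consider the four languages
$$[\emptyset],\qquad [D_{A\cup J}],\qquad [D_{A\setminus J}],\qquad [D_\emptyset].$$
The first two differ only in forgeries, and so do the last two. By Lemmas 2 and 3, changing the $p$-th answer from real to simulated changes the acceptance probability by at most $T\sqrt{2T/N}$ plus a negligible amount. The bound is uniform, since the worst $n$, $G$, $p$ and observer can serve as advice.

Summing over $p$ gives $\sqrt{2T^5/N}\le\sqrt{2/T}$ plus a negligible amount. Conditioning on distinct indices adds at most $2T^2/N$. □

### 3.3 Removing the Teacher

In what follows, $\lambda$ is at least a constant $\lambda_0$ beyond which the difference in Proposition 1 is at most $0.01$. We run the simulated game with the teacher's algorithm at $k=100T$, which costs another $0.01$. Simulated learners are stopped when they exceed their time bound, and their hypothesis is then the constant 0.

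**Proposition 2.** *If $\mathcal R$ is PAC learnable with $\tau$, it is PAC learnable without a teacher.*

*Proof.* Let $M$ be the learner with $\tau$. Put $\lambda=\max(n,s,\lceil1/\varepsilon\rceil,\lambda_0)$ and $\eta=1/(20\lambda)$.

Consider the observer that runs $M$ on the signed target, with error $\eta$ and confidence $0.99$. When $M$ requests an example, the observer presents a random example $x$ and passes on the resulting record with the label of $x$. It tests the final hypothesis $H$ on $O(\lambda)$ further such records, and accepts if the empirical error is at most $2\eta$. By Chernoff's bound, the test can be made to accept error at most $\eta$ and to reject error above $4\eta$, each with probability $0.99$.

Choose a polynomial $T\ge\lambda$ that exceeds the running time of $M$ plus the size of the test. This choice does not depend on $N$. Then choose $N$ as in Proposition 1.

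In the real game, once keys and secrets are fixed, the records are independent examples from one distribution. So the observer accepts with probability at least $0.98$. Proposition 1 applies to each fixed sequence of strings $x$, and hence on average. Our run of the simulated game therefore accepts with probability at least $0.96$. It follows that, with probability at least $0.95$, its hypothesis $H$ errs on $e_i(x)$ with probability at most $4\eta$ over $i$ and $x$.

The new learner performs this run, which needs only labelled examples. It draws an index $i$ and outputs $H\circ e_i$. By Markov's inequality, the error is at most $20\eta\le\varepsilon$ with probability at least $0.95\cdot0.8>3/4$. Repeating and testing the candidates raises the confidence in the usual way. □

**Proposition 3.** *If $\mathcal R$ is EQ learnable with $\tau$, it is EQ learnable without a teacher.*

*Proof.* Put $\lambda=\max(n,s,\lambda_0)$. Let $M$ learn the signed target with confidence $0.99$, using at most $Q$ EQs, where $Q$ is polynomial in $\lambda$. Choose a polynomial $T$ that exceeds $\lambda$, $100Q$ and the running time of $M$. Then choose $N$ as in Proposition 1.

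In the following procedure, the queries of $M$ to the teacher are answered as in the simulated game.

**Algorithm 2.** Drawing a random predictor

```
1: Input: labelled strings w_1, ..., w_t of length n
2: draw secrets and keys; E := ∅
3: run M until it proposes a hypothesis H
4: for l := 1 to t do
5:    draw an index i; z := e_i(w_l); add (i, w_l) to E
6:    if H(z) differs from the label of w_l then
7:       give z to M as a counterexample
8:       run M until it proposes its next hypothesis H
9: draw an index i and output H ∘ e_i
```

Let $\mu(w_1,\dots,w_t)$ be the probability that the predictor drawn from $w_1,\dots,w_{t-1}$ errs on $w_t$. We claim that every sequence of $100Q$ strings satisfies
$$\frac1{100Q}\sum_{t=1}^{100Q}\mu(w_1,\dots,w_t)\le0.04. \tag{1}$$

To see this, let an observer run lines 3–8 on the whole sequence, and accept if a mistake occurred at a uniformly chosen step. In the real game each mistake supplies a legitimate counterexample. So, except with probability $0.01$, there are at most $Q$ mistakes, and the observer accepts with probability at most $0.02$. Passing to our run of the simulated game adds at most $0.02$. This proves (1).

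The new learner works as follows. After receiving counterexamples $w_1,\dots,w_{t-1}$, it runs Algorithm 2 on them $O(n+\log(Q/\delta))$ times, with fresh randomness each time. It proposes the majority of the resulting predictors.

Apply Hoeffding's inequality and a union bound over $\Sigma^n$. Except with probability $\delta/(100Q)$, this majority is correct on every $w$ such that $\mu(w_1,\dots,w_{t-1},w)<1/3$. Hence, with probability $1-\delta$, each of the first $100Q$ counterexamples satisfies $\mu(w_1,\dots,w_t)\ge1/3$, however it is chosen. By (1), there are then fewer than $100Q$ counterexamples. □

This completes the proof of Theorem 2.

## 4 Relations to Other Learning Models

We now apply the characterization, and then ask what happens when its hypotheses are dropped.

### 4.1 Models Covered by the Theorem

The following teachers are efficient for CFGs, and hence for all the rich classes listed in Section 2.

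*Best corrections.* The query is a finite automaton with non-negative integer costs. The answer is the cheapest word of $L$ that it accepts, with ties broken by length and then lexicographically, or a special symbol if there is none. To compute it, form the product grammar and apply Knuth's algorithm [18], storing for each nonterminal a cost, a length and the first $k$ symbols. MQs, prefix corrections, edit corrections and the filling of gaps in a sentence are all special cases.

*Random corrections.* The answer is a uniformly random completion of a given prefix to a length given in unary. It can be sampled almost uniformly by combining the approximate counting algorithm of [19] with the reduction of [20].

Any finite combination of efficient teachers is again efficient.

**Corollary 1.** *If RSA is one-way, no efficient teacher makes finite unions of DFAs, NFAs, linear grammars or CFGs learnable in either model.*

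*Proof.* RSA provides an injective one-way function. By Theorem 2, the class would be PAC learnable without a teacher, and then so would DFAs. By [3], this would allow RSA to be inverted. □

**Corollary 2.** *Under the assumptions of Theorem 2, DNF formulas are not PAC learnable with $\tau$ by a learner that outputs DNF formulas. If, in addition, local pseudorandom generators with polynomial stretch exist in the sense of [21], then neither DNF formulas nor regular expressions are learnable with $\tau$ in either model.*

*Proof.* Each bit of $e_i(x)$ is a constant or a literal of $x$. So in Proposition 2, if $H$ is a DNF formula then so is $H\circ e_i$. PAC learning DNF formulas by DNF formulas implies $\mathrm{NP}=\mathrm{RP}$ [22], which excludes one-way functions.

Under the additional assumption, DNF formulas are not PAC learnable [21]. Every DNF formula is a regular expression of polynomial size, so the same holds for regular expressions. Now apply Theorem 2. □

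### 4.2 Models Outside the Theorem

Richness cannot be omitted, since MQs help for DFAs if RSA is one-way [2,3]. By Corollary 1, the step from one DFA to a union of DFAs already defeats every efficient teacher.

Efficiency cannot be weakened to computability, as in property $(A)$. A teacher who returns the least smallest circuit for $L\cap\Sigma^n$ is computable, and makes every class learnable with one query.

Finally, suppose that answers may depend on the grammar, as parse trees do. If the learner has time to read the teacher's grammar, learning is trivial. The meaningful requirement is that its time be polynomial in the size of the *smallest* equivalent grammar. Under a stronger assumption, an argument in the style of natural proofs [23] excludes this too.

**Theorem 3.** *Assume that there are pseudorandom functions in $\mathrm{NC}^1$. Let $\mathcal R$ be a rich class into which DFAs translate with polynomial growth. No randomized polynomial-time interactive algorithm holding $G$ enables a learner to PAC learn $L(G)$, for all $G\in\mathcal R$, when $s$ bounds only the size of the smallest equivalent grammar.*

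*Proof.* By Barrington's theorem [24], each function $f:\Sigma^\lambda\to\Sigma$ of the family has an oblivious branching program of width 5 and of length $R$ polynomial in $\lambda$. Put $n=\lambda R$, and let $X\subseteq\Sigma^n$ consist of the $R$-fold repetitions of the strings in $\Sigma^d0^{\lambda-d}$. Let $L_f$ consist of $O_n$, of $\Sigma^n\setminus X$, and of the members of $X$ whose repeated string $y$ has $f(y)=1$.

The set $\Sigma^n\setminus X$ is a small DNF formula. On $X$, a small DFA evaluates $f$ by executing one step of the program per repetition. By richness, with $B=1$, the language $L_f$ has a grammar of size polynomial in $\lambda$, independently of $d$. Let $T\ge\lambda$ bound the learner's time for this size and for $\varepsilon=\delta=1/4$. Take the least $d$ with $2^d\ge100T$.

Given an oracle for $f$, read its $2^d$ relevant values and build a large grammar for $L_f$ by listing them. Simulate teacher and learner under the uniform distribution on $X$. Accept if the hypothesis is correct on three quarters of $X$.

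This test takes polynomial time, and it accepts a pseudorandom $f$ with probability at least $3/4$. There are fewer than $2^{T+1}$ possible hypotheses. By Hoeffding's inequality, the test accepts a random $f$ with probability at most $2^{T+1}e^{-2^d/8}$, which tends to 0. This contradicts pseudorandomness. □

## 5 Concluding Remarks

For the standard nondeterministic formalisms, and under our cryptographic assumptions, the type of correction has no influence on polynomial-time learnability. Whatever an efficient teacher makes learnable is already learnable from the examples or counterexamples alone.

The theorem concerns learners that must succeed under every distribution or against every choice of counterexamples. Corrections can still help for classes that are not rich, as in [8,9], and when the error is measured under a distribution tied to the target, as in [10].

Several questions remain. Do arbitrary one-way functions suffice for randomized teachers, and can the assumption be removed altogether? A teacher with private memory is covered in the PAC model, because the examples can be drawn before a single dialogue begins. Can memory that is kept across EQs help? Finally, our closure condition is not available for deterministic pushdown automata. Does some efficient teacher make them learnable?
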